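# The number of sinusoids needed for the rank condition in adaptive dynamic programming for linear quadratic stochastic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free policy iteration for continuous-time linear quadratic stochastic control assumes a rank condition on exact second moments of the state and input. We ask how many spectral lines (two per sinusoid) a deterministic exploration noise must contain for this condition to hold from every initial state. We consider only plants on which some deterministic signal meets the condition from rest. For single-input plants of order $n\ge2$, the answer is $n+2$ in the absence of noise. With state- and control-dependent noise, $6(n+1)$ randomly placed lines suffice almost surely for each single-input plant. One signal that serves all such plants needs at least $\sqrt2\,n-1$ lines when there is one Brownian motion. The least number is $n^{3/2}+O(n)$ when there are at least $n(n-1)/2$ Brownian motions. With $m\le n$ inputs and at least $m\lfloor n/2\rfloor$ Brownian motions, its order is $\sqrt m\,n^{3/2}$. For one Brownian motion, the order is left open between $n$ and $n^{3/2}$.

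**Key words:** Linear quadratic stochastic optimal control, Adaptive dynamic programming, Rank condition, Exploration noise

## 1 INTRODUCTION

Adaptive dynamic programming (ADP) computes an optimal feedback from measured data instead of a model. Zhang [1] gave an ADP algorithm for the linear quadratic stochastic problem in which the state and the control both enter the diffusion. The algorithm applies $u=K_0x+e$, where $K_0$ is a stabilizer and $e$ is an exploration noise, and it converges if a matrix of second moments has full rank. The signal $e$ is not specified there. In practice it is usually a sum of sinusoids, chosen at random as in Jiang and Jiang [2] or by hand as in Lin and Huang [3].

For deterministic systems, excitation conditions that are linear in the data are well understood. Boyd and Sastry [4] showed that one needs a spectral line for each unknown parameter, and Willems et al. [5] gave the corresponding condition for trajectories. The ADP rank condition is quadratic in the data. Lopez and Müller [6] designed an off-policy method around piecewise constant persistently exciting inputs, and Wu et al. [7] weakened the rank condition by removing the critic.

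For multiplicative noise, related learning schemes were developed by Bian et al. [8], Pang and Jiang [9], Wang and Zhang [10] and Cao et al. [11]. In discrete time, Xing et al. [12] identified such systems from designed input moments, assuming controllability of the first- and second-moment dynamics. We use an analogous assumption.

We know of no result that says how many sinusoids guarantee the rank condition of [1]. The question matters for a model-free method, because $e$ must be chosen before the plant is known. For single-input plants of order $n\geq2$ on which the condition is attainable, we prove the following.

- Without noise, the least number of spectral lines is $n+2$. That many also suffice for almost every noisy plant (Theorem 1).
- For each noisy plant, $3(n+1)$ sinusoids with random frequencies suffice almost surely (Theorem 2).
- A signal that serves all plants needs at least $\sqrt2\,n-1$ lines with the single Brownian motion of [1]. With at least $n(n-1)/2$ Brownian motions, the least number is $n^{3/2}+O(n)$ (Theorem 3).

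Theorems 2 and 3 also treat several inputs. The exponent $3/2$ has a short explanation. A signal with $\ell$ lines produces about $\ell^2/2$ frequencies in the second moments. When the diffusion contains both state and control, each of about $n^2/2$ moments can be driven by its own combination of $n+1$ products. The plant then has about $n^3/2$ coefficients with which to cancel those frequencies.

Several tools are classical. Frequencies with distinct pairwise sums are used to measure Volterra kernels [13]. Lemma 3 uses generalized Wronskians and the lowest-order terms of de Boor and Ron [14]. The removal of unknown parameters by a dimension count is in the spirit of Sontag [15].

Section 2 formulates the problem, Section 3 proves the bounds, Section 4 illustrates them, and Section 5 concludes.

**Notation.** $\mathbf S^n$ is the space of real symmetric $n\times n$ matrices. Throughout, $n\ge 2$ and
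$$\nu=\frac{n(n+1)}2,\qquad r=nm+\frac{m(m+1)}2,\qquad N=\nu+r .$$
"Almost every" refers to Lebesgue measure.

## 2 PROBLEM FORMULATION

Consider the plant
$$dx=(Ax+Bu)\,dt+\sum_{j=1}^d(C_jx+D_ju)\,dw_j,\qquad x(0)=x_0, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and the $w_j$ are independent standard Brownian motions. The paper [1] takes $d=1$. Its algorithm is the same for every $d$, since the noise terms in its unknowns simply become sums over $j$.

Given sampling times $t_0<\dots<t_q$, the rank condition of [1] says that
$$\int_{t_{i-1}}^{t_i}\mathbb E\begin{bmatrix}x\\u\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix}^Tdt,\quad i=1,\dots,q,\quad\text{span }\mathbf S^{n+m}. \tag{2}$$
The regression matrix of [1] is this data matrix times a square matrix, as the proof of Lemma 3 there shows. Its least-squares step is therefore undefined when (2) fails.

Let $u=K_0x+e$ with $e$ deterministic. Condition (2) is unchanged if $(x,u)$ is replaced by $(x,e)$. We therefore rename $A+BK_0$ and $C_j+D_jK_0$ as $A$ and $C_j$, and take $K_0=0$. Put
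$$\mu=\mathbb Ex,\qquad X=\mathbb Exx^T,\qquad V=(\mu e^T,ee^T)\in\mathbb R^{n\times m}\times\mathbf S^m\cong\mathbb R^r .$$
The integrand in (2) is then the pair $(X,V)\in\mathbb R^N$. Itô's formula gives
$$\dot\mu=A\mu+Be,\qquad \dot X=\mathcal LX+\mathcal BV, \tag{3}$$
where
$$\begin{aligned}\mathcal LX&=AX+XA^T+\sum_jC_jXC_j^T,\\ \mathcal B(Y,U)&=BY^T+YB^T+\sum_j\big(C_jYD_j^T+D_jY^TC_j^T+D_jUD_j^T\big).\end{aligned}$$

**Assumption 1.** $K_0$ is a mean-square stabilizer. Thus $\mathcal L$ and $A$ are Hurwitz.

All plants below satisfy Assumption 1.

**Definition 1.** A *multisine* with $\ell$ *lines* is a signal
$$e(t)=\sum_{s\in\Omega}a_s\mathrm e^{st},\qquad \Omega=-\Omega\subset\mathrm i\mathbb R,\quad|\Omega|=\ell,\quad a_{-s}=\overline{a_s}\in\mathbb C^m\setminus\{0\}.$$
A sum of $h$ sinusoids has $2h$ lines and is parametrized by $((0,\infty)\times\mathbb C^m)^h$. A multisine is *separated* if every nonzero element of $\Omega+\Omega$ comes from only one unordered pair.

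Almost every choice of frequencies is separated. The pairs $\{s,-s\}$ all have sum zero, so every multisine satisfies
$$|\Omega+\Omega|\le \ell^2/2+1. \tag{4}$$

**Definition 2.** A multisine *excites* the plant if, for every $x_0$, the $N$ coordinates of $(X(t),V(t))$ are linearly independent functions on $[0,\infty)$. The plant is *excitable* if $(A,B)$ and $(\mathcal L,\mathcal B)$ are controllable.

**Lemma 1.**

(i) If a multisine excites the plant, then for every $x_0$, every time interval and every $q\ge N$, condition (2) holds for almost all sampling times in that interval. Otherwise there is an $x_0$ for which (2) fails for all sampling times.

(ii) If the plant is not excitable, then (2) fails from $x_0=0$ for every locally bounded deterministic $e$.

**Proof.** (i) Under excitation, the constant $1$ and the coordinates of $\int_0^t(X,V)$ are $N+1$ independent analytic functions. The determinant of their values at $t_0,\dots,t_N$ is therefore a nonzero analytic function of these times. Up to sign, it is the determinant of the first $N$ integrals in (2). Conversely, a linear relation among the coordinates survives integration.

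(ii) By (3), either $\mu$ or $X$ stays in a proper subspace. In both cases so does $(X,V)$. ∎

Theorem 2 will show that every excitable plant is excited by some multisine. Hence the excitable plants are exactly those for which the following question makes sense.

**Problem.** Find the least number $\ell^*(n,m,d)$ of lines of a multisine that excites every excitable plant with $n$ states, $m$ inputs and $d$ Brownian motions.

## 3 NUMBER OF SPECTRAL LINES

We first turn excitation into an interpolation problem. Let $\xi(s)=(sI-A)^{-1}B$ and $\chi(\sigma)=\det(\sigma I-\mathcal L)$. For two lines $(s,a)$ and $(s',a')$, put $\sigma=s+s'$ and
$$v(s,a;s',a')=\tfrac12\big(\xi(s)aa'^T+\xi(s')a'a^T,\ aa'^T+a'a^T\big)\in\mathbb C^r .$$
For a row vector $y=(y_X,y_V)$ of length $N$, define
$$c_y(\sigma)=\chi(\sigma)\big[y_V+y_X(\sigma I-\mathcal L)^{-1}\mathcal B\big].$$
This is a polynomial row of degree at most $\nu$. By (3) and Assumption 1, for every $x_0$,
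$$y_XX(t)+y_VV(t)=\sum_{s,s'\in\Omega}\frac{c_y(\sigma)\,v(s,a_s;s',a_{s'})}{\chi(\sigma)}\,\mathrm e^{\sigma t}+o(1),\qquad t\to\infty. \tag{5}$$

Let $\mathcal K$ be the space of all functions $c(s+s')\,v(s,a;s',a')$, where $c$ is a complex polynomial row of degree at most $\nu$. It depends only on the similarity class of $(A,B)$, and $\dim\mathcal K\le(\nu+1)r$. The functions $c_yv$ span a subspace $\mathcal K_0$ with $\dim \mathcal K_0\le N$.

We say that a multisine *determines* a subspace of $\mathcal K$ if no nonzero member of that subspace vanishes at all pairs of its lines with $s+s'\neq0$.

**Lemma 2.** If the plant is excitable, then every separated multisine that determines $\mathcal K_0$ excites it.

**Proof.** Suppose that $y_XX+y_VV\equiv0$ for some $x_0$. The trigonometric sum in (5) tends to zero, so all its coefficients vanish. By separation, $c_yv$ vanishes at every pair of lines with $\sigma\ne0$. Hence $c_yv\equiv0$.

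Fix a $\sigma$ that is not a sum of two eigenvalues of $A$. Write $c_y(\sigma)(Y,U)=\operatorname{tr}(\Gamma^TY)+\operatorname{tr}(\Delta U)$ with $\Delta$ symmetric. Since $a$ and $a'$ are arbitrary,
$$\Gamma^T\xi(s)+\xi(\sigma-s)^T\Gamma+2\Delta=0\quad\text{for all }s.$$
The first two terms vanish at infinity and have no common pole. Thus $\Delta=0$ and $\Gamma^T\xi\equiv0$, and controllability of $(A,B)$ gives $\Gamma=0$.

So $c_y\equiv0$. Letting $\sigma\to\infty$ in $c_y/\chi$ gives $y_V=0$. Controllability of $(\mathcal L,\mathcal B)$ then gives $y_X=0$. ∎

The pairs of lines form a grid, so they cannot be treated as independent generic points. The next lemma shows that a grid is nevertheless efficient.

**Lemma 3.** Let $\mathcal F$ be a finite-dimensional complex space of rational functions of $(s,s')$. Suppose that it lies in the span of $r$ functions over the field $\mathbb C(s+s')$. Let $\alpha,\beta$ be integers with
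$$\alpha\ge r,\qquad \beta\ge r+\frac{\dim\mathcal F+r(r-1)/2}{\alpha}. \tag{6}$$
Then evaluation on some complex grid $\{s_1,\dots,s_\alpha\}\times\{s'_1,\dots,s'_\beta\}$ is injective on $\mathcal F$.

**Proof.** *Step 1: leading monomials.* Use the coordinates $(s,\sigma)$. Order the pairs $(i,j)$ of nonnegative integers by increasing $i+j$, and break ties by decreasing $i$.

Let $F$ be a column vector listing a basis of $\mathcal F$. Call $(i,j)$ a *pivot* if $\partial_s^i\partial_\sigma^jF$ is not a combination of earlier derivatives over $\mathbb C(s,\sigma)$. There are $\dim\mathcal F$ pivots, because a rational function is determined by its Taylor series.

Differentiating a dependence relation shows that if $(i,j)$ is not a pivot, then neither is $(i+1,j)$ or $(i,j+1)$. By hypothesis, $F,\partial_sF,\dots,\partial_s^rF$ are dependent. Therefore the pivots are the pairs with $0\le i<r$ and $0\le j<\kappa_i$, where
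$$\kappa_0\ge\dots\ge\kappa_{r-1}\geq 0,\qquad\sum_i\kappa_i=\dim\mathcal F .$$

Choose a point $(s_0,\sigma_0)$ where $F$ is regular and the pivot derivatives are independent. Put $t=s-s_0$ and $\tau=\sigma-\sigma_0$. By Cramer's rule, the dependence relations remain valid at this point. So $\mathcal F$ has a basis $f_{ij}$, indexed by the pivots, such that the Taylor series of $f_{ij}$ is $t^i\tau^j$ plus later monomials.

Let $g_{ij}$ be the homogeneous part of $f_{ij}$ of degree $i+j$. These polynomials are linearly independent, and $g_{ij}$ involves only powers $t^{i'}$ with $i'\le i$. Hence they lie in
$$\mathcal G=\operatorname{span}\{t^i\tau^j:\ 0\le i<r,\ 0\le j<\kappa_i+r-1-i\},$$
which has dimension $\dim\mathcal F+r(r-1)/2$.

*Step 2: a grid for $\mathcal G$.* Let $g=\sum p_{ij}t^i\tau^j\in\mathcal G$. Suppose that $g(t,t+t')$ vanishes to order $\beta$ at $t'=0$ for every $\alpha$-th root of unity $t$. Then
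$$\sum_{i,j} p_{ij}\binom jb t^{i+j-b}=0$$
at these roots, for $0\le b<\beta$. For each residue $k$ modulo $\alpha$, it follows that
$$\sum_{i+j\equiv k}p_{ij}\binom jb=0,\qquad 0\le b<\beta .$$
Within one residue class the values of $j$ are distinct, since $i<r\le\alpha$. Their number is at most $\dim\mathcal G/\alpha+r\le\beta$. The Vandermonde determinant now gives $g=0$.

Divided differences converge to Taylor coefficients. So, for small $\varepsilon>0$, evaluation at the points with $t^\alpha=1$ and $t'\in\{0,\varepsilon,\dots,(\beta-1)\varepsilon\}$ is injective on $\mathcal G$.

*Step 3: rescaling.* Evaluate $\delta^{-i-j}f_{ij}$ at $s=s_0+\delta t$ and $s'=\sigma_0-s_0+\delta t'$, with $(t,t')$ in this grid. As $\delta\to0$, the values tend to $g_{ij}(t,t+t')$. The evaluation matrix therefore has full column rank for small $\delta\ne0$. ∎

**Lemma 4.** Let $\mathcal F$ be a subspace of $\mathcal K$, and let $\alpha,\beta$ satisfy (6). Then almost every sum of $h\ge\alpha+\beta$ sinusoids determines $\mathcal F$.

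**Proof.** Choose finitely many points $(s,a;s',a')$ at which evaluation is injective on $\mathcal F$. After a perturbation, their coordinates $s$ are distinct, and so are their coordinates $s'$. Interpolate the amplitudes by vector polynomials $a(s)$ and $a'(s')$. Substituting these polynomials maps $\mathcal F$ injectively onto a space to which Lemma 3 applies.

Now consider the evaluation matrix of $\mathcal F$ on an $\alpha\times\beta$ grid of lines with independent complex frequencies and amplitudes. By Lemma 3, one of its maximal minors is a nonzero rational function of these variables. It is thus nonzero for almost all frequencies on the positive imaginary axis and almost all amplitudes. Each line and its conjugate form one sinusoid. ∎

The next lemma constructs plants that defeat a given signal. A *star* consists of an index in $\{1,\dots,n\}$, called its center, and a set of other indices, called its leaves.

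**Lemma 5.** Fix a family of stars such that a center and one of its leaves never belong together to a second star. Let $\mathcal P$ be the set of center–leaf pairs, and let $J$ be a set of indices that meets every pair in $\mathcal P$. Suppose that $d$ is at least $m$ times the number of stars. If a multisine with $\ell$ lines excites every excitable plant with $d$ Brownian motions, then
$$\ell^2/2+|J|\,\ell\ \ge\ (|\mathcal P|+1)(r-1). \tag{7}$$

**Proof.** *Step 1: the plants.* Give $x_i$ the drift $\lambda_ix_i+e_1$, where $\lambda_i=-2^i\Lambda$ and $\Lambda$ is large. The sums $\lambda_i+\lambda_j$ with $i\le j$ are distinct, and $(A,B)$ is controllable.

Assign a separate Brownian motion to each star and each input index $b\in\{1,\dots,m\}$. It enters the equation of the center $x_i$ with coefficient $e_b$. It enters the equation of each leaf $x_j$ with coefficient
$$g_{ijb}(x,e)-\delta_{b1}(x_i+x_j),$$
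where $g_{ijb}$ is a linear form and $\delta_{b1}$ is the Kronecker symbol.

For $(i,j)\in\mathcal P$, the drift contributes $e_1(\mu_i+\mu_j)$ to $\dot X_{ij}$, and the Itô term cancels this contribution. What remains is
$$\dot X_{ij}=(\lambda_i+\lambda_j)X_{ij}+\gamma_{ij}V,\qquad \gamma_{ij}V=\sum_be_b\,g_{ijb}(\mu,e). \tag{8}$$
Every real row $\gamma_{ij}$ of length $r$ is obtained in this way, with the $g_{ijb}$ depending linearly on $\gamma_{ij}$.

*Step 2: stability and excitability.* We claim that $\Lambda$ and $\varepsilon\in(0,1]$ can be fixed so that the plant satisfies Assumption 1 and is excitable whenever all $|\gamma_{ij}|=\varepsilon$.

In the coordinates $X_{ij}$, the operator $\mathcal L$ is $\operatorname{diag}(\lambda_i+\lambda_j)$ plus a term that is bounded independently of $\Lambda$. The operator $\mathcal B$ is bounded and does not depend on $\Lambda$. For large $\Lambda$, therefore, $\mathcal L$ is Hurwitz with simple eigenvalues, and its left eigenvectors are the coordinate functionals up to $O(1/\Lambda)$.

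We check that no left eigenvector annihilates $\mathcal B$.

- If $(i,j)\in\mathcal P$, then by (8) the eigenvector is exactly $X\mapsto X_{ij}$. Its product with $\mathcal B$ is $\gamma_{ij}\neq0$.
- For any other pair, including $i=j$, the coefficient of $\mu_ie_1$ in this product is $1$ or $2$, up to $O(\varepsilon+1/\Lambda)$. Indeed, when all $\gamma$ vanish, the noise produces terms $\mu_ke_b$ only for pairs in $\mathcal P$.

The Hautus test proves the claim.

*Step 3: cancellation.* Put $x_{0,i}=0$ for $i\in J$. For $i\notin J$, choose $x_{0,i}$ so that $\mu_i$ has no transient. Then $V(t)$ does not depend on the $\gamma_{ij}$. For $(i,j)\in\mathcal P$ we have $X_{ij}(0)=0$, and so
$$X_{ij}(t)=\gamma_{ij}V_{ij}(t),\qquad V_{ij}(t)=\int_0^t\mathrm e^{(\lambda_i+\lambda_j)(t-\tau)}V(\tau)\,d\tau .$$
The coordinates of $V$ and of the $V_{ij}$ are $(|\mathcal P|+1)r$ real functions. They are combinations of exponentials whose exponents lie in
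$$(\Omega+\Omega)\ \cup\ \{s+\lambda_i:s\in\Omega,\ i\in J\}\ \cup\ \{\lambda_i+\lambda_j:(i,j)\in\mathcal P\}.$$
No resonance occurs, because $2^i+2^j$ is not a power of two for $i\ne j$. By (4), there are at most $\ell^2/2+1+|J|\ell+|\mathcal P|$ exponents.

If (7) fails, there are more functions than exponents. Hence there is a nontrivial real relation
$$c_0V+\sum_{\mathcal P}c_{ij}V_{ij}\equiv0 .$$
Choose $\gamma_{ij}=\varepsilon c_{ij}/|c_{ij}|$ if $c_{ij}\ne0$, and any row of norm $\varepsilon$ otherwise. The resulting plant is excitable, and
$$c_0V+\varepsilon^{-1}\sum_{\mathcal P}|c_{ij}|X_{ij}\equiv0 .$$
This relation is nontrivial, so $e$ does not excite the plant. ∎

We can now prove the bounds. The first is an elementary quadratic version of sufficient richness [4], and serves as the benchmark.

**Theorem 1.** Let $m=1$.

(i) A separated multisine with at least $n+2$ lines excites every controllable noise-free plant. For each $d$, it also excites almost every plant with $d$ Brownian motions.

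(ii) A multisine with at most $n+1$ lines excites no noise-free plant.

In particular, $\ell^*(n,1,0)=n+2$.

**Proof.** (i) Without noise, the steady state of $(x,e)$ is $\sum_sa_s\zeta(s)\mathrm e^{st}$, where $\zeta=(\xi^T,1)^T$. By controllability, the entries of $\det(sI-A)\zeta(s)$ form a basis of the polynomials of degree at most $n$. Hence any $n+1$ of the vectors $\zeta(s)$, $s\in\Omega$, are independent.

Suppose that the quadratic form with matrix $M\in\mathbf S^{n+1}$ has no nonzero frequency in steady state. By separation, $\zeta(s)^TM\zeta(s')=0$ whenever $s'\neq-s$. For each $s$ there are at least $n+1$ such $s'$. So $M\zeta(s)=0$ for all $s\in\Omega$, and $M=0$.

Thus the map from $y$ to the coefficients of the nonzero frequencies in (5) is injective, which implies excitation. The matrix of this map is rational in $(A,B,C_j,D_j)$. It therefore remains injective outside a proper algebraic set.

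(ii) Start on the steady state. By (4), the coordinates of $(X,V)$ then span a space of dimension at most $(n+1)^2/2+1$. This is less than $N=(n+1)(n+2)/2$.

By (i) and Lemma 1(ii), the excitable noise-free plants are exactly the controllable ones. This gives the value of $\ell^*$. ∎

**Theorem 2.** For each excitable plant, with any $m$ and $d$, almost every sum of $h\ge3r$ sinusoids excites it. For $m=1$, this is $3(n+1)$ sinusoids.

**Proof.** Since $r\ge n+1$, we have $\nu\le r(r-1)/2$. Hence $\dim\mathcal K_0+r(r-1)/2\le r^2$, and (6) holds for $\mathcal K_0$ with $\alpha=r$ and $\beta=2r$. Apply Lemmas 4 and 2. ∎

For $m=1$, the order $n$ is optimal by Theorem 1(ii). The exceptional signals in Theorem 2 depend on the plant. Our last result gives the cost of a single signal with no exceptional plant.

**Theorem 3.**

(i) Let $m=1$. If $2h\ge(n+1)(1+\sqrt{n+3})$, then almost every sum of $h$ sinusoids excites all excitable plants, for all $d$. If $d\ge n(n-1)/2$, then $\ell^*(n,1,d)>n^{3/2}-n$. Hence
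$$\ell^*(n,1,d)=n^{3/2}+O(n)\qquad\text{for } d\ge n(n-1)/2 .$$

(ii) If $1\le d\le n/2$, then $\ell^*(n,1,d)\ge\sqrt{2n\,(d(n-d)+1)}-d$. In particular, $\ell^*(n,1,1)\ge\sqrt2\,n-1$.

(iii) If $m\le n$ and $d\ge m\lfloor n/2\rfloor$, then
$$\tfrac13\sqrt m\,n^{3/2}\le\ell^*(n,m,d)\le16\sqrt m\,n^{3/2}.$$
The upper bound holds for every $d$.

**Proof.** *Lower bounds.* Write (7) as
$$(\ell+|J|)^2\ge2(|\mathcal P|+1)(r-1)+|J|^2.$$
For (i), take a one-leaf star for every pair $i<j$, and let $J=\{1,\dots,n\}$. This gives $(\ell+n)^2\ge n^3+2n$.

For the other parts, take $k$ stars with centers $1,\dots,k$, each having the leaves $k+1,\dots,n$. Let $J$ be the set of centers, so that $|\mathcal P|=k(n-k)$. The choice $k=d$ gives (ii). The choice $k=\lfloor n/2\rfloor$ gives
$$\ell\ge\sqrt{m/2}\;n^{3/2}-n/2\ge\tfrac13\sqrt m\,n^{3/2}.$$

*Upper bound in (i).* The scalar amplitudes factor out of $v$. Multiply a member of $\mathcal K$ by $\det(sI-A)\det(s'I-A)$. The result is a sum of terms, each the product of a polynomial in $\sigma$ of degree at most $\nu$ and a symmetric polynomial of degree at most $n$ in each of $s,s'$. It therefore lies in
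$$\mathcal H=\operatorname{span}\{\sigma^j(ss')^i:\ 0\le i\le n,\ 0\le j<N\}.$$
This space does not depend on the plant.

By Lemma 2, it suffices to show that evaluation at the non-antipodal pairs of $\{\pm s_1,\dots,\pm s_h\}$ is injective on $\mathcal H$ for almost all imaginary $s_1,\dots,s_h$. The minors of this evaluation map are polynomials in the $s_k$, so one complex example is enough. We use the $2h$-th roots of unity.

Let $f=\sum f_{ij}\sigma^j(ss')^i$ vanish at their non-antipodal pairs. For $0\le g<h$, put
$$\theta_g=\frac{\pi g}{2h},\qquad z_g=2\cos\theta_g,\qquad s'=s\,\mathrm e^{2\mathrm i\theta_g}.$$
Then $z_0>\dots>z_{h-1}>0$, and
$$\sigma^j(ss')^i=z_g^j\,(s\,\mathrm e^{\mathrm i\theta_g})^{j+2i}.$$
As $s$ runs over all the roots, the residue classes of $j+2i$ modulo $2h$ separate. Fix a residue $c$, and write $j+2i=c+2hk_{ij}$ within its class. We obtain
$$\sum_{j+2i\equiv c}f_{ij}\,(-1)^{gk_{ij}}z_g^{\,j}=0,\qquad0\le g<h. \tag{9}$$

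The exponents $j$ in (9) are distinct, because $n<h$. Their number $p$ satisfies
$$p\le(n+1)\Big(\frac N{2h}+1\Big)\le h,$$
where the last inequality is equivalent to the hypothesis on $h$.

Take the rows $g=0,\dots,p-1$ of (9), and expand the determinant by Laplace's rule along the columns with odd $k_{ij}$. For a set $S$ of rows, the Laplace sign is a constant times $(-1)^{\sum_{g\in S}g}$. The entries of the corresponding minor contribute the same factor, so the two cancel. Each term is thus a fixed sign times a product of two generalized Vandermonde determinants $\det(z_g^{\,j})$.

With ordered positive nodes and ordered distinct exponents, such a determinant is nonzero and its sign depends only on its size [16]. All terms of the expansion therefore have the same sign. So (9) forces $f=0$.

*Upper bound in (iii).* Put $W=\sqrt m\,n^{3/2}\ge nm$. Since $m\le n$ and $n\ge2$, we have $r\le\frac74nm$ and $\nu+1\le n^2$. Consequently
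$$\dim\mathcal K+r(r-1)/2\le4W^2 .$$
Thus (6) holds for $\mathcal K$ with $\alpha=\lceil2W\rceil$ and $\beta=\alpha+r$. By Lemma 4, for each fixed $(A,B)$, almost every sum of $h_0=2\alpha+r$ sinusoids determines $\mathcal K$. We show that $nm$ further sinusoids make this true for all controllable Hurwitz pairs at once.

A controllable pair has a basis made of chains $B_b,AB_b,A^2B_b,\dots$, where the $B_b$ are columns of $B$. In this basis, $n$ columns of $[A\ B]$ are prescribed unit vectors. Up to similarity, the controllable Hurwitz pairs therefore form finitely many semialgebraic families, each of dimension at most $nm$.

Fix one family and let $h=h_0+nm$. Consider the semialgebraic set of all (pair, signal) such that the signal, a sum of $h$ sinusoids, does not determine $\mathcal K$. Suppose that its projection to the signals has positive measure. Then, for some pair, the set of failing signals has codimension at most $nm$.

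A semialgebraic set of dimension $k$ has a projection with nonempty interior onto some $k$ coordinates [17]. The omitted coordinates belong to at most $nm$ sinusoids. Delete $nm$ sinusoids, including these. A failing signal still fails after deletion, so an open set of sums of $h_0$ sinusoids fails for this pair. This contradicts Lemma 4.

By Lemma 2, almost every sum of $h$ sinusoids therefore excites all excitable plants. Finally, $h=2\alpha+r+nm\le8W$, which gives at most $16W$ lines. ∎

## 4 NUMERICAL EXAMPLE

The following values come from the formulas above and involve no simulation.

Controllability of $(A,B)$ alone does not make a plant excitable, even with one Brownian motion. Consider
$$dx_1=(-x_1+u)\,dt+u\,dw,\qquad dx_2=(-2x_2+u)\,dt+(\gamma u-x_1-x_2)\,dw .$$
The pair $(A,B)$ is controllable, and $\mathcal L$ has eigenvalues $-2,-3,-3$. Itô's formula gives
$$\frac d{dt}\mathbb E x_1x_2=-3\,\mathbb Ex_1x_2+\gamma\,\mathbb Eu^2 .$$
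For $\gamma=0$, no input meets (2) from rest. For $\gamma\neq0$, the Hautus test shows that the plant is excitable.

In the example of [1], $n=2$, $m=d=1$ and $(A,B)$ is controllable. The $3\times3$ matrix of $\mathcal B$ has determinant about $4.5\times10^{-6}$, and feedback does not change its range. That plant is therefore excitable for every stabilizer $K_0$. By Theorem 3(i), five sinusoids with almost any frequencies meet its rank condition from every initial state.

The table lists numbers of spectral lines for larger single-input plants.

| $n$ | No noise (exact) | Random signal, given plant (sufficient) | One signal, $d=1$ (necessary) | One signal, $d\ge n(n-1)/2$ (necessary) | One signal, any $d$ (sufficient) |
|---|---|---|---|---|---|
| 10 | 12 | 66 | 14 | 22 | 52 |
| 50 | 52 | 306 | 70 | 304 | 424 |
| 100 | 102 | 606 | 141 | 901 | 1128 |
| 400 | 402 | 2406 | 565 | 7601 | 8452 |

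## 5 CONCLUSION

For excitable plants, the rank hypothesis of [1] can be replaced by an explicit choice of exploration noise and almost any $N+1$ sampling times. With one input, a number of random sinusoids linear in $n$ suffices almost surely for each plant. A guarantee for all plants at once costs $n^{3/2}+O(n)$ lines when there are at least $n(n-1)/2$ Brownian motions, compared with $n+2$ without noise.

For one input and one Brownian motion, we have proved only $\sqrt2\,n-1\le\ell^*(n,1,1)\le n^{3/2}+O(n)$, and the true order remains open. As in [1], all results concern exact moments. We have not estimated the conditioning of the data matrix.
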